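# INVERSE BARRIER METHODS WITH WELL-CHOSEN PARAMETERS: n − m + 1 NEWTON STEPS FROM ALMOST EVERY STARTING POINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** – *The iteration bounds of Den Hertog, Roos and Terlaky for the inverse barrier $\sum x_i^{-r}$ grow as a power of $1/\epsilon$, except in the logarithmic case $r=0$. We ask what the same Newton steps achieve when the barrier parameters and step lengths are chosen as well as possible. Let the feasible region be bounded, with a positive point and dimension $d=n-m$. The following holds for every rank $r\ge0$ and almost every starting point.*

*For any fixed barrier parameter, $d+1$ Newton steps of suitable lengths, not necessarily descent steps, reach any prescribed interior point exactly. If the objective is constant on no edge, then for every $\epsilon>0$ at most $d+1$ Newton steps with exact line search give an $\epsilon$-optimal solution, for a suitable nonmonotone sequence of barrier parameters. On a cube, at least $d$ and $d/2$ steps respectively are necessary for small $\epsilon$.*

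*The parameters depend on a known target point, so these are existence results, like bounds on the diameter of a polytope. For nondegenerate problems and a small enough barrier parameter, we also show that quasi-polynomially many damped steps suffice, and we give a randomized step rule that needs no target and takes subexponentially many steps in expectation. All bounds count iterations in exact arithmetic.*

Keywords: Linear programming, interior point method, inverse barrier function, Newton's method, Hirsch bound.

## 1. INTRODUCTION

Since Karmarkar's paper [13], the complexity theory of barrier methods has mainly concerned the logarithm and its self-concordant generalizations. The inverse barrier of Carroll [6] and of Fiacco and McCormick [9] lies outside that theory.

Den Hertog, Roos and Terlaky [7] analysed Newton's method for the barrier $\sum x_i^{-r}$ of rank $r>0$. For a linear program with $n$ variables they obtained the iteration bounds

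$$O\left(\sqrt n\,(n/\epsilon)^{r/2}\ln(n/\epsilon)\right)\quad\text{and}\quad O\left(n\,(n/\epsilon)^{r}\ln(n/\epsilon)\right).$$

They asked whether a method based on such a barrier can be polynomial, and they noted that their bounds favour $r=0$. Van Maaren and Terlaky [14] reported that attempts to prove polynomiality had failed.

For the logarithmic barrier, the corresponding question is whether the number of iterations can be bounded by a polynomial in $n$ alone. Allamigeon, Benchimol, Gaubert and Joswig [1] showed that for path-following methods it cannot, and Allamigeon, Gaubert and Vandame [3] extended this to all self-concordant barriers. An upper bound of $2^n$ times a polynomial is proved in [2]. These results concern methods that stay in a neighbourhood of the central path.

For the simplex method, one distinguishes the performance of a particular rule from the power of the available moves. The latter is measured by the diameter, for which Kalai and Kleitman [12] gave a quasi-polynomial bound. Polynomially short sequences of moves are known to exist for admissible pivots (Fukuda and Terlaky [10]) and for circuit steps (Natura [17]). Deza, Terlaky and Zinchenko [8] proposed the curvature of the central path as an interior analogue of the diameter.

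We study the direct analogue: the least number of Newton steps that solves the problem. Write $d=n-m$ for the dimension of the feasible region, which is assumed bounded. For every $r\ge0$ and almost every starting point we prove the following.

1. With any fixed barrier parameter, every interior point can be reached in $d+1$ Newton steps (Theorem 1). Hence, if its line search is replaced by suitable step lengths, the long-step algorithm of [7] needs $O(d\ln(n/\epsilon))$ iterations for every fixed rank.
2. If the objective is constant on no edge, then at most $d+1$ Newton steps with exact line search give any required accuracy, for suitable barrier parameters. Alternatively, one may fix a small parameter and take descent steps of suitable lengths (Theorem 2).
3. On a nondegenerate problem with a small enough barrier parameter, damped Newton steps approach a vertex in $d$ steps and can then follow any monotone edge path from it. They can also carry out the Random-Facet pivot rule (Theorem 3).

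The bounds in the first two statements have the right order (Theorem 4). In this model the worst-case number of Newton steps is therefore linear in $d$ for every rank. In particular, under these genericity assumptions, a superlinear lower bound for primal barrier methods, logarithmic or inverse, has to restrict the choice of the parameters.

The proofs start from two observations of Megiddo and Shub [16] on the affine scaling, projective and logarithmic barrier fields. Such fields extend to the faces of the feasible region, and near a vertex a barrier field points radially away from the vertex. They used boundary behaviour to construct long trajectories. We use it to construct short ones. In $d$ steps the iterate can be brought close to a vertex, and each step leaves us free to choose the distance to one new facet. These $d$ distances determine the radial direction, so we can aim the next step at any point.

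We do not obtain a new polynomial-time algorithm. The parameters in Theorems 1 and 2 are computed from a target point, and we do not estimate how close to the boundary the iterates must go. Our best bound for a rule without a target is subexponential.

Section 2 describes the Newton direction, and Section 3 its behaviour near the boundary. Section 4 contains the algorithms and the iteration bounds, and Section 5 some concluding remarks. The genericity argument is in the Appendix.

*Notation:* $X$ is the diagonal matrix of the vector $x$, and $e$ is the all-one vector. For $z\ge0$ we put $N(z)=\{i:z_i=0\}$. The vector $z^{-r-1}$ has entries $z_i^{-r-1}$ for $i\notin N(z)$ and $0$ for $i\in N(z)$. "Almost every" refers to Lebesgue measure on the affine hull of the set concerned. In limit arguments, the constants in $O(\cdot)$ may depend on the problem, the rank and the starting point.

## 2. INVERSE BARRIER FUNCTION AND NEWTON DIRECTIONS

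We consider the problem

$$(P)\qquad \min\{c^Tx:\ Ax=b,\ x\ge0\},$$

where $A$ is an $m\times n$ matrix of rank $m$ and $d=n-m\ge1$. Throughout, the feasible region $\mathcal F$ is bounded and the set $\mathcal F^0$ of its positive points is nonempty. A feasible point is *$\epsilon$-optimal* if its objective value exceeds the optimal value $c^*$ by at most $\epsilon$.

Let $\phi(t)=t^{-r}/r$ if $r>0$, and $\phi(t)=-\ln t$ if $r=0$. For $0<\mu\le\infty$ the barrier function is

$$f_r(x,\mu)=\frac{c^Tx}{\mu}+\sum_{i=1}^n\phi(x_i).$$

Its minimizer over $\mathcal F^0$ is denoted by $x(\mu)$.

For $z\in\mathcal F$, let $L(z)=\{h:Ah=0,\ h_{N(z)}=0\}$. This is the direction space of the smallest face containing $z$. For $g\in\mathbb R^n$, define $D_zg$ as the minimizer of

$$\tfrac12\sum_{i\notin N(z)}z_i^{-r-2}h_i^2-g^Th\qquad\text{over }h\in L(z).$$

Equivalently, for some $y$,

$$D_zg=Z^{r+2}(g-A^Ty),\qquad AD_zg=0.\tag{1}$$

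The matrix $D_z$ is analytic in $z$ on the relative interior of each face. Moreover, $g^TD_zg>0$ unless $g$ is orthogonal to $L(z)$. Put

$$q(z,\mu)=D_z\left(z^{-r-1}-c/\mu\right).$$

The projected Newton direction of $f_r$ at $x\in\mathcal F^0$ is $p=q(x,\mu)/(r+1)$. At a boundary point $z$, the same formula gives the Newton direction of the barrier function of the smallest face containing $z$. The vector $-D_zc$ is the power affine scaling direction (see Saigal [18]).

A *Newton step* with parameter $\mu$ replaces $x\in\mathcal F^0$ by $x+\alpha p\in\mathcal F^0$, with $\alpha>0$. It is *exact* if $\alpha$ minimizes $f_r(x+\alpha p,\mu)$. It is *damped* if $\alpha\le1$ and Armijo's condition holds:

$$f_r(x+\alpha p,\mu)\le f_r(x,\mu)+\tfrac12\alpha\,\nabla f_r(x,\mu)^Tp.$$

The first lemma is essentially known. Its proof uses Dikin's bound on weighted least squares solutions (see [4]).

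**LEMMA 1:** *There is a constant $C$ such that $|(D_xg)_i|\le Cx_i^{r+2}\|g\|$ for all $x\in\mathcal F^0$, all $g$ and all $i$. If $x\in\mathcal F^0$ tends to $z\in\mathcal F$, then $D_x\to D_z$.*

*Proof:* For $x\in\mathcal F^0$, the vector $y$ in (1) is $(AX^{r+2}A^T)^{-1}AX^{r+2}g$. By Cramer's rule and the Cauchy–Binet formula, it is a convex combination of the vectors $A_B^{-T}g_B$, where $B$ runs over the bases of $A$. The weights are proportional to $\det(A_B)^2\prod_{i\in B}x_i^{r+2}$. Hence $\|y\|$ is at most a constant times $\|g\|$, which gives the inequality.

As $x\to z$, every limit point of $(D_xg,y)$ satisfies (1) at $z$. Since (1) determines $D_zg$, the convergence follows. □

## 3. PROPERTIES NEAR THE BOUNDARY

The next lemma describes the Newton direction near a face. The small coordinates are all multiplied by nearly the same factor, so a step nearly preserves their ratios.

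**LEMMA 2:** *Let $x\in\mathcal F^0$ tend to $z\in\mathcal F$.*

*(i) If $\mu$ is fixed, then $q(x,\mu)\to q(z,\mu)$. If $\mu\to0$, then $\mu q(x,\mu)\to-D_zc$.*

*(ii) For $i\in N(z)$, uniformly in $\mu$,*
$$q_i(x,\mu)=x_i+O\left((1+1/\mu)\,x_i^{r+2}\right).$$

*(iii) If $z$ is a vertex, then, uniformly in $\mu$,*
$$q(x,\mu)=x-z+O\left((1+1/\mu)\,\|x-z\|^{r+2}\right).$$

*Proof:* By (1), $D_xX^{-r-2}h=h$ whenever $Ah=0$. Taking $h=x-z$ gives

$$q(x,\mu)=x-z+D_x\left(X^{-r-2}z-c/\mu\right).\tag{2}$$

Since $X^{-r-2}z\to z^{-r-1}$, parts (i) and (ii) follow from Lemma 1.

If $z$ is a vertex, then $L(z)=\{0\}$, and so

$$\|h\|=O(\|h_{N(z)}\|)\quad\text{whenever }Ah=0.\tag{3}$$

Applying this to the last term of (2) proves (iii). □

We now define the limit of a sequence of very long steps. For $0<\mu\le\infty$ put $w(z)=q(z,\mu)$, and for $\mu=0$ put $w(z)=-D_zc$. The *boundary walk* from $x^0$ with parameter $\mu$ is

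$$z^0=x^0,\qquad z^k=z^{k-1}+\tau_kw^k,\qquad w^k=w(z^{k-1}),$$

where $\tau_k$ is the largest feasible step length.

We call $x^0\in\mathcal F^0$ *regular for $\mu$* if, for $k=1,\dots,d$, we have $w^k\ne0$ and $z^k$ lies in the relative interior of a face $F_k$ of dimension $d-k$. Then $\tau_k>0$ and $z^d$ is a vertex. For each $k$ we fix an index

$$j_k\in N(z^k)\setminus N(z^{k-1}).$$

Note that $w_i^k<0$ for all $i\in N(z^k)\setminus N(z^{k-1})$, and $w_i^k=0$ for $i\in N(z^{k-1})$.

**LEMMA 3:** *For each $\mu\in(0,\infty]$, almost every point of $\mathcal F^0$ is regular for $\mu$. The same holds for $\mu=0$ if $c^Tx$ is constant on no edge of $\mathcal F$.*

The proof is in Appendix A.2. The last lemma of this section shows how a step can be aimed. It allows degenerate vertices.

**LEMMA 4:** *Consider the boundary walk from a regular point. Let $\bar x$ range over a compact subset of $\mathcal F^0$, and let $\kappa\downarrow0$. Suppose that $Ax=b$, that $x\to z^k$, and that*

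$$x_i=\kappa(\bar x_i+o(1))\tag{4}$$

*for $i=j_1,\dots,j_k$.*

*(i) Then (4) holds for all $i\in N(z^k)$. In particular, $x\in\mathcal F^0$ for small $\kappa$.*

*(ii) If $k=d$ and $\kappa^{r+1}/\mu\to0$, then $x+q(x,\mu)/\kappa=\bar x+o(1)$.*

*Proof:* Within $\{x:Ax=b\}$, each of the equations $x_{j_1}=0,\dots,x_{j_k}=0$ in turn lowers the dimension by one. Together they therefore define the affine hull of $F_k$. So on $\{x:Ax=b\}$, every coordinate $x_i$ with $i\in N(z^k)$ is a fixed linear combination of $x_{j_1},\dots,x_{j_k}$. This proves (i).

For (ii), write $v=z^d$. The vector $h=(x-v)/\kappa-(\bar x-v)$ satisfies $Ah=0$, and $h_{N(v)}\to0$ by (i). Hence $h\to0$ by (3). Lemma 2(iii) now gives $q(x,\mu)/\kappa=\bar x-v+o(1)$. Adding $x=v+o(1)$ completes the proof. □

## 4. ALGORITHMS AND ITERATION BOUNDS

### 4.1. Long Steps

The first algorithm keeps $\mu\in(0,\infty]$ fixed. Its input is a point $x^0$ that is regular for $\mu$, a target $\bar x\in\mathcal F^0$, and a small number $\eta>0$.

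**ALGORITHM 1:**

Step 0: compute the boundary walk from $x^0$ with parameter $\mu$; set $x:=x^0$, $\kappa:=\eta$;

Step 1: for $k=1,\dots,d$, set $\kappa:=(1+\tau_k)\kappa$ and $x:=x+t\,q(x,\mu)$, with $t$ chosen so that the new point has $x_{j_k}=\kappa\bar x_{j_k}$;

Step 2: $x:=x+q(x,\mu)/\kappa$.

**THEOREM 1:** *Let $r\ge0$ and $0<\mu\le\infty$. If $x^0$ is regular for $\mu$, and hence for almost every $x^0\in\mathcal F^0$, every point of $\mathcal F^0$ can be reached from $x^0$ in $d+1$ Newton steps with parameter $\mu$. In particular, $x(\mu)$ can be reached exactly.*

*Proof:* Let $\hat x\in\mathcal F^0$, and let $\bar x$ range over a closed $d$-dimensional ball in $\mathcal F^0$ centered at $\hat x$. All limits below are for $\eta\to0$ and are uniform in $\bar x$. Denote the successive values in Step 1 by $x^k,t_k,\kappa_k$. We show by induction that

$$t_k\to\tau_k,\qquad x^k\to z^k,\qquad x_i^k=\kappa_k(\bar x_i+o(1))\quad\text{for }i\in N(z^k).\tag{5}$$

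Initially $x^0=z^0$ and $N(z^0)$ is empty. By Lemma 2(i), $q(x^{k-1},\mu)\to w^k$. Hence

$$t_k=\frac{\kappa_k\bar x_{j_k}-x^{k-1}_{j_k}}{q_{j_k}(x^{k-1},\mu)}\longrightarrow\frac{-z^{k-1}_{j_k}}{w^k_{j_k}}=\tau_k,$$

and so $x^k\to z^k$. For $i\in N(z^{k-1})$, Lemma 2(ii) gives

$$x_i^k=x_i^{k-1}(1+\tau_k+o(1))=\kappa_k(\bar x_i+o(1)).$$

For $i=j_k$ the relation in (5) holds by the choice of $t_k$. Lemma 4(i) extends it to all of $N(z^k)$, which proves (5).

Thus, for small $\eta$, Step 1 consists of Newton steps. By Lemma 4(ii), Step 2 is a Newton step ending at $x^{d+1}=\bar x+o(1)$.

For fixed small $\eta$, the map $\bar x\mapsto x^{d+1}$ is continuous, and as $\eta\to0$ it converges uniformly to the identity. By Lemma 6 in Appendix A.1, its image contains $\hat x$ when $\eta$ is small enough. □

The long-step algorithm of [7] takes exact Newton steps until

$$\delta(x,\mu):=\|X^{-1-r/2}q(x,\mu)\|\le\tfrac12,$$

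and then halves $\mu$. Under the assumptions of [7], and for fixed $r$, it stops after $O(\ln(n/\epsilon))$ halvings.

**COROLLARY 1:** *Suppose that the step lengths in this algorithm may be chosen freely. Then, from almost every admissible starting point, $d+1$ steps per halving suffice. The total is $O(d\ln(n/\epsilon))$ for every fixed rank.*

*Proof:* Almost every point is regular for all the values $\mu_0/2^i$ at once. The set $\{x:\delta(x,\mu)\le1/2\}$ is a neighbourhood of $x(\mu)$, so it contains such a point. We reach that point by Theorem 1 and repeat.

The inner loop does not stop earlier. Indeed, by Lemma 2(ii) the iterates of Step 1 satisfy $\delta\ge x_{j_1}^{-r/2}(1+o(1))>1/2$. □

### 4.2. Exact Line Search

The steps of Algorithm 1 may increase $f_r$. We now keep the exact line search and steer by the barrier parameter alone. This works because, for small $\mu$, an exact step stops at a distance of order $\mu^{1/(r+1)}$ from the boundary.

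The input is a point $x^0$ that is regular for $0$, a target $\bar x\in\mathcal F^0$, and a small $\eta>0$.

**ALGORITHM 2:**

Step 0: compute the boundary walk from $x^0$ with parameter $0$, and put
$$\theta_k:=\frac{c^Tw^k}{\sum_{i\in N(z^k)}w_i^k\,\bar x_i^{-r-1}},\qquad k=1,\dots,d;$$

Step 1: for $k=1,\dots,d$, take an exact Newton step with $\mu=\theta_k\eta^{r+1}$;

Step 2: unless $z^d$ is optimal, take an exact Newton step with $\mu=\sqrt\eta$.

Both the numerator and the denominator of $\theta_k$ are negative, so $\theta_k>0$.

**THEOREM 2:** *Let $r\ge0$, and suppose that $c^Tx$ is constant on no edge of $\mathcal F$. For almost every $x^0\in\mathcal F^0$ and every $\epsilon>0$, the following hold.*

*(i) For suitable barrier parameters, at most $d+1$ exact Newton steps lead from $x^0$ to an $\epsilon$-optimal point. Each step decreases $c^Tx$.*

*(ii) For every sufficiently small fixed $\mu>0$, at most $d+1$ Newton steps of suitable lengths lead from $x^0$ to an $\epsilon$-optimal point. Each step decreases both $c^Tx$ and $f_r(x,\mu)$.*

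*Proof:* By Lemma 3 we may assume that $x^0$ is regular for $0$. Then $c^Tz^0>\dots>c^Tz^d$. If $z^d$ is optimal, take any $\bar x\in\mathcal F^0$. Otherwise choose $\bar x\in\mathcal F^0$ with

$$c^T\bar x<\min\{c^Tz^d,\ c^*+\epsilon\}.\tag{6}$$

(i) We show by induction that, as $\eta\to0$, the iterates of Algorithm 2 satisfy

$$x^k\to z^k,\qquad x_i^k=\eta(\bar x_i+o(1))\quad\text{for }i\in N(z^k).\tag{7}$$

Let $\mu=\theta_k\eta^{r+1}$ and $h=\mu q(x^{k-1},\mu)$. Since $\mu\to0$, Lemma 2 gives

$$h\to w^k,\qquad h_i=O(\mu\eta+\eta^{r+2})=o(\eta)\quad\text{for }i\in N(z^{k-1}).\tag{8}$$

Fix a real $\sigma$ so small that $\bar x+\sigma w^k>0$. Let $x[\sigma]=x^{k-1}+th$ be the point of the search line whose coordinate $j_k$ equals $\eta(\bar x+\sigma w^k)_{j_k}$. The step $t$ increases with $\sigma$. As before, $t\to\tau_k$ and $x[\sigma]\to z^k$.

By (8), and because $w^k$ vanishes on $N(z^{k-1})$, Lemma 4(i) applies with the target $\bar x+\sigma w^k$. Thus $x[\sigma]\in\mathcal F^0$ and

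$$x_i[\sigma]=\eta\left(\bar x_i+\sigma w_i^k+o(1)\right)\quad\text{for }i\in N(z^k).$$

The derivative of $\mu f_r$ along $h$ at $x[\sigma]$ is $c^Th-\mu\sum_ih_i\,x_i[\sigma]^{-r-1}$. The terms with $i\notin N(z^k)$ are $O(\mu)$, so the derivative tends to

$$\psi(\sigma)=c^Tw^k-\theta_k\sum_{i\in N(z^k)}w_i^k\left(\bar x_i+\sigma w_i^k\right)^{-r-1}.$$

The function $\psi$ is strictly increasing, and $\psi(0)=0$ by the choice of $\theta_k$. Hence, for each small $\sigma>0$, the minimizer on the search line lies between $x[-\sigma]$ and $x[\sigma]$ once $\eta$ is small enough. This proves (7).

It follows that, for small $\eta$, the first $d$ steps decrease $c^Tx$. If $z^d$ is optimal, we are done. Otherwise let $\mu=\sqrt\eta$. By Lemma 4(ii), the point $\tilde x=x^d+q(x^d,\mu)/\eta$ of the search ray tends to $\bar x$. Since the line search is exact,

$$c^Tx^{d+1}+\mu\sum_i\phi(x_i^{d+1})\le c^T\tilde x+\mu\sum_i\phi(\tilde x_i)=c^T\bar x+o(1).$$

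The barrier term is bounded below on $\mathcal F^0$, so $c^Tx^{d+1}\le c^T\bar x+o(1)$. Together with (6), this proves (i).

(ii) Define $\eta$ by $\mu=\eta^{r+1/2}$. For $k\le d$, let $x^k$ be the point $x[0]$ of the search line, defined as above. Relation (8) still holds, and therefore so does (7). Since $\eta^{r+1}/\mu\to0$, Lemma 4(ii) gives

$$x^{d+1}:=x^d+q(x^d,\mu)/\eta\to\bar x.$$

This last step is omitted if $z^d$ is optimal.

All coordinates of all iterates are at least a constant times $\eta$. Hence $\mu\sum_i\phi(x_i^k)\to0$. So both $c^Tx^k$ and $\mu f_r(x^k,\mu)$ tend to the corresponding terms of the strictly decreasing sequence $c^Tz^0,\dots,c^Tz^d$, followed by $c^T\bar x$ if the last step is taken. This proves (ii). □

### 4.3. Damped Steps

The last step of each preceding algorithm is much longer than a full Newton step. We now allow only damped steps.

Call $(P)$ *nondegenerate* if every vertex has exactly $d$ zero coordinates and $c^Tx$ is constant on no edge. Then all reduced costs $\bar c_j$ of nonbasic variables are nonzero.

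Consider a vertex together with an ordered list of its nonbasic variables. A *list move* removes the first variable $j$ of the list and proceeds as follows.

- If $\bar c_j>0$, the vertex is unchanged and $j$ is put back in a chosen position.
- If $\bar c_j<0$, a simplex pivot is made with $j$ entering, and the leaving variable is put in the chosen position.

We show that one damped Newton step performs one list move. Let $T$ bound the number of moves, and put

$$K=(d+1)2^T,\qquad \eta_\ell=\eta^{3^\ell},\qquad \mu=\eta_K^{\,r+2}.$$

The *blocking variable* of a Newton step is the first one to vanish along the search ray. A *step with label $\ell$* stops when the blocking variable equals $\eta_\ell$, and gives that variable the label $\ell$. The list is ordered by increasing label. The parameter $\mu$ stays fixed.

**ALGORITHM 3:**

Step 0: choose a permutation $\pi$ of $\{1,\dots,d\}$;

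Step 1: for $k=1,\dots,d$, take a step with label $2^T\pi(k)$;

Step 2: repeat at most $T$ times: remove the first variable from the list, choose a position, and take a step whose label is the mean of the labels on either side of that position.

In Step 2, the removed label serves as the lower end of the list and $K$ as its upper end. The labels therefore remain distinct integers below $K$, and the new label exceeds the removed one.

**LEMMA 5:** *Let $(P)$ be nondegenerate, and let $x^0$ be regular for $0$. Fix the permutation and the positions, and let $\eta\to0$. After $d+s$ steps, the iterate tends to the vertex obtained from $z^d$ by the corresponding $s$ list moves. Each nonbasic variable $i$ equals $\eta_{\ell_i}(1+o(1))$, where $\ell_i$ is its label. For small $\eta$, all steps are damped.*

*Proof:* In Step 1, Lemma 2 shows that $h=\mu q(x^{k-1},\mu)$ tends to $w^k$, and that $h_i=o(x_i^{k-1})$ for $i\in N(z^{k-1})$. By nondegeneracy, $j_k$ is the only new zero of $z^k$. So $j_k$ is the blocking variable, $x^k\to z^k$, and the earlier small variables change by a factor $1+o(1)$. This settles $s=0$.

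Now suppose that $x$ tends to a vertex $v$ as stated. By (2),

$$\mu q(x,\mu)=\mu(x-v)-D_xg,\qquad g=c-\mu X^{-r-2}v\to c.$$

Write $D_xg=X^{r+2}(g-A^Ty)$. Since $D_xg\to D_vc=0$, the basic components of $g-A^Ty$ tend to zero. Its nonbasic components therefore tend to the reduced costs. As $\mu=o(x_i^{r+2})$ for every $i$, we get

$$\mu q_i=-x_i^{r+2}(\bar c_i+o(1))\quad\text{for }i\in N(v).\tag{9}$$

Let $j$ be the first variable of the list, and put $h=q/|q_j|$. Every other nonbasic variable satisfies $x_i=O(x_j^3)$, so

$$|h_i|/x_i=O\left(x_i^{r+1}/x_j^{r+2}\right)=O\left(x_j^{2r+1}\right)\to0.$$

A bounded step along $h$ thus changes these variables by a factor $1+o(1)$. By (3), $h$ tends to the direction of the edge associated with $j$, with the sign that decreases the objective. In particular, $c^Th\to-|\bar c_j|$.

If $\bar c_j>0$, then $j$ is the blocking variable, and the new iterate again tends to $v$. If $\bar c_j<0$, then the blocking variable is the unique leaving variable of the pivot, and the new iterate tends to the adjacent vertex. This completes the induction.

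It remains to show that the steps are damped. Each step has the form $x\mapsto x+th$, where $t$ and $h$ are bounded and $c^Th$ has a negative limit. In Step 1 we have $\alpha=(r+1)\mu t\to0$. In Step 2, relation (9) gives

$$\alpha=(r+1)t/|q_j|=O(\mu/x_j^{r+2})\to0.$$

Along every step all coordinates exceed $\eta_K$, so $\mu x_i^{-r-1}\le\eta_K$. The derivative of $\mu f_r$ along $h$ is therefore $c^Th+o(1)$, uniformly on the step. This implies Armijo's condition. □

We use two results on nondegenerate problems. First, from every vertex there is an edge path to the optimum, with decreasing objective, of length at most $2n^{1+\log_2d}$ (Kalai and Kleitman [12]; for this monotone form see [19, Theorem 3.10]).

The second concerns the Random-Facet rule. To optimize over a face from a given vertex, this rule chooses uniformly a facet of that face through the vertex and optimizes over it recursively. If the result is not optimal for the face, it pivots out of the facet and repeats. The expected number of pivots is $\exp(O(\sqrt{m\ln n}+\ln n))$, with absolute constants (Kalai [11]; Matoušek, Sharir and Welzl [15], applied to the dual problem).

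**THEOREM 3:** *Let $r\ge0$ and let $(P)$ be nondegenerate. For almost every $x^0\in\mathcal F^0$ there is a vertex $v$ such that, for every $\epsilon>0$ and all sufficiently small fixed $\mu>0$, the following hold.*

*(i) If a monotone edge path of length $T$ joins $v$ to the optimum, then $d+T$ damped Newton steps lead from $x^0$ to an $\epsilon$-optimal point. In particular, $d+2n^{1+\log_2d}$ damped steps suffice.*

*(ii) A randomized choice of damped steps, which uses no target, reaches an $\epsilon$-optimal point in $\exp(O(\sqrt{m\ln n}+\ln n))$ steps in expectation, with absolute constants.*

*Proof:* Let $x^0$ be regular for $0$, and let $v=z^d$. For each $T$, Algorithm 3 has finitely many possible sequences of choices, so one threshold for $\eta$ serves for all of them.

(i) Keep the list ordered by the time at which each variable next enters the basis along the given path. Variables that never enter again come last. Then the list moves are the pivots of the path, and Lemma 5 applies.

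(ii) Choose $\pi$ uniformly at random and call the following procedure $S(d)$. The procedure $S(0)$ does nothing. For $k\ge1$, a *pass* of $S(k)$ first calls $S(k-1)$ and then makes $k$ list moves. In the $i$-th of these moves, the new entry is put in a uniformly random one of the positions $k-i+1,\dots,k$. Passes are repeated until the last move of a pass is not a pivot. The algorithm recognizes this because the blocking variable is then the removed variable.

We claim that $S(k)$ optimizes over the face on which the last $d-k$ variables of the list vanish. By induction, after $S(k-1)$ the first $k-1$ variables have positive reduced costs. Hence only the $k$-th move can be a pivot, and it is one exactly when the vertex is not optimal for that face. This proves the claim.

The $k$ insertions leave the first $k$ variables in a uniformly random order, independent of the past. Conditionally on the $k$-th variable, the first $k-1$ are again in uniformly random order. So each pass keeps a uniformly chosen facet, and the pivots are those of Random-Facet.

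Let $R$ be the total number of pivots. The number of passes at level $k$ equals the number of calls at that level plus the number of pivots made at that level. There is one call at level $d$, and one call at level $k<d$ for each pass at level $k+1$. Each level therefore has at most $R+1$ passes, and there are at most $\binom{d+1}2(R+1)$ list moves. We may thus take $T=\binom{d+1}2\binom nd$. Lemma 5 and the bound on the expectation of $R$ complete the proof. □

### 4.4. A Lower Bound

Consider the problem $\min\{e^Ty:\ 0\le y\le e\}$ in $\mathbb R^d$, written in standard form with $x=(y,e-y)$. It is nondegenerate and has $n=2d$.

**THEOREM 4:** *Let $r\ge0$. For almost every starting point in this cube there is an $\epsilon>0$ such that every sequence of Newton steps reaching an $\epsilon$-optimal point has at least $d/2$ steps, whatever the barrier parameters and step lengths. For each fixed $\mu$, the same holds with $d$ in place of $d/2$.*

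*Proof:* For $0<t<1$ put

$$a(t)=\frac1{t^{-r-2}+(1-t)^{-r-2}},\qquad u(t)=a(t)\left(t^{-r-1}-(1-t)^{-r-1}\right).$$

A Newton step applies the same map $G(t)=t+\beta u(t)-\gamma a(t)$ to every coordinate of $y$, where $\beta=\alpha/(r+1)$ and $\gamma=\beta/\mu$. We allow arbitrary real pairs $(\beta,\gamma)$.

The map $G$ is analytic. It is not constant, since $u$ and $a$ tend to zero at both ends of the interval. Also, $\beta u-\gamma a$ has at most one zero unless $\beta=\gamma=0$, since $u/a$ is strictly decreasing.

Let $2k<d$, and suppose that runs of $k$ steps from $y^0$ come arbitrarily close to $0$. Pass to a sequence of runs along which all iterates converge, the last one to $0$, and each pair $(\beta,\gamma)$ either converges or tends to infinity with a limiting direction. Let $l$ be the first step whose pair tends to infinity, with $l=k+1$ if there is none. Let $\omega$ consist of the limit pairs of the steps before $l$ and, if $l\le k$, the angle of the limiting direction at step $l$. Thus $\omega$ has at most $2k$ entries.

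For each coordinate $i$, one of two cases occurs.

- The limit of coordinate $i$ first equals $0$ or $1$ at some step before $l$.
- The limit stays in $(0,1)$ through step $l-1$. Then $l\le k$. Dividing the displacement at step $l$ by $\|(\beta,\gamma)\|$ shows that the limit of $y_i^{l-1}$ is a zero of $\beta u-\gamma a$ for the limiting direction.

In either case $(\omega,y_i^0)$ satisfies an analytic equation, on the open set where the intermediate values lie in $(0,1)$. For fixed $\omega$ this equation has countably many solutions $y_i^0$, because the maps $G$ are analytic and not constant.

There are finitely many combinations of cases. For each of them, the pairs $(\omega,y^0)$ form a real analytic set whose projection to $\omega$ has countable fibres. A real analytic set is a countable union of analytic manifolds [5]. By the rank theorem, each of these manifolds has dimension at most $2k<d$. The possible points $y^0$ therefore form a null set.

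If $\mu$ is fixed, each step has only one free parameter. Then $\omega$ can be taken to have at most $k$ entries, and the argument applies whenever $k<d$. □

## 5. CONCLUDING REMARKS

With the best parameters, from almost every starting point, the Newton directions of all ranks solve a bounded linear program in at most $n-m+1$ steps, and the order of this bound cannot be improved. In this sense the inverse barrier directions are as powerful as the logarithmic one.

The exceptional set in Theorem 1 cannot be removed. In the cube of Section 4.4, two coordinates that are equal at the start remain equal.

Algorithm 2 departs from the usual practice in two ways. It raises the barrier parameter before its last step, and that step has length $\alpha\gg1$. Theorem 3 limits what can be proved when long steps are forbidden. Suppose that a superpolynomial lower bound held for all damped step rules on nondegenerate problems, for arbitrarily small $\mu$ and for a set of starting points of positive measure. Then there would be polytopes whose shortest monotone paths have superpolynomial length.

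Three questions remain open here.

1. Is there a simple parameter rule, without a target, that is polynomial for a fixed $r>0$?
2. Do polynomially many exact steps suffice when the barrier parameters must decrease?
3. Can the number $\eta$ in Algorithm 2 be chosen with polynomially many bits, for most starting points?

## APPENDIX

### A.1. A CONSEQUENCE OF BROUWER'S THEOREM

**LEMMA 6:** *Let $\Phi_t$ be continuous maps from a closed ball with center $h_0$ into $\mathbb R^k$. Suppose that, as $t\to0$, they converge uniformly to a $C^1$ map $\Phi$ whose derivative at $h_0$ is surjective. Then, for small $t$, the image of $\Phi_t$ contains a neighbourhood of $\Phi(h_0)$.*

*Proof:* The map $\Phi$ has a continuous right inverse $s$ on a closed ball $B$ of some radius $\rho>0$ around $\Phi(h_0)$. For small $t$ we have $\|\Phi_t(s(u))-u\|\le\rho/2$ on $B$. If $\|y-\Phi(h_0)\|\le\rho/2$, then $u\mapsto y+u-\Phi_t(s(u))$ maps $B$ into itself. At a fixed point, $\Phi_t(s(u))=y$. □

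### A.2. PROOF OF LEMMA 3

We show by induction on $k$ that, from almost every point of a $k$-dimensional face $F$, the boundary walk loses exactly one dimension per step until it reaches a vertex. The case $k=0$ is trivial.

Let $k\ge1$. The field $w$ is analytic on the relative interior of $F$. For $\mu>0$ it vanishes there only at the minimizer $z_F$ of the barrier function of $F$. For $\mu=0$ it does not vanish there, because $c^Tx$ is not constant on $F$. This settles $k=1$.

Now let $k\ge2$, and let $G=F\cap\{x_j=0\}$ be a facet of $F$. If the walk from $z$ first meets the relative boundary of $F$ in $G$, it does so at

$$\Pi(z)=z-\frac{z_j}{w_j(z)}\,w(z).$$

The map $\Pi$ is analytic where $w_j\ne0$, and it takes values in the affine hull of $G$.

It suffices to show that $\Pi$ has rank $k-1$ almost everywhere on its domain. Preimages of null sets are then null, and the induction hypothesis applies to $G$. After multiplication by a power of $w_j$, the minors of the derivative of $\Pi$ are analytic on the connected relative interior of $F$. So one point of rank $k-1$ is enough. By Sard's theorem, such a point exists if the image of $\Pi$ has nonempty interior. We verify this with Lemma 6.

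*Case $\mu>0$.* Since $w/(r+1)$ is the Newton direction on $F$,

$$w(z_F+th)=-(r+1)th+O(t^2)\qquad\text{for }h\in L(z_F).$$

On a closed ball in $L(z_F)$ on which $h_j\ne0$, we thus have, uniformly,

$$\Pi(z_F+th)\longrightarrow z_F-(z_F)_j\,h/h_j.$$

The limit is a central projection of rank $k-1$, so Lemma 6 applies.

*Case $\mu=0$.* Choose an edge of $F$ on which $x_j$ is not constant. Let $g$ be its direction and $z^*$ a point of its relative interior. Put $z=z^*+th$, where $z^*+h$ ranges over a closed $k$-dimensional ball in the relative interior of $F$.

Apply Lemma 1 to the polytope $F$. As $t\downarrow0$, the coordinates of $w(z)$ indexed by $N(z^*)$ are $O(t^{r+2})$, and $w(z)\to w(z^*)$. The limit is a nonzero multiple of $g$, because $c^Tg\ne0$. Hence $w(z)=\lambda(z)g+O(t^2)$, with $\lambda(z)$ bounded away from zero.

Let $\Pi_0(z)=z-z_jg/g_j$. Then, uniformly in $h$,

$$\frac{\Pi(z^*+th)-\Pi_0(z^*)}{t}\longrightarrow h-h_j\,g/g_j.$$

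The limit is a parallel projection of rank $k-1$, so Lemma 6 applies again. □
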